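\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\LARGE \bf A Short Proof that Observability Blocking\\ for Functional Privacy is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the smallest number of nodes of a linear network that must be kept from all sensors so that an eavesdropper cannot recover a given linear functional of the state. Zhang, Cheng and Xia showed that the vector-wise and entry-wise versions of this problem are NP-hard, already for a scalar functional. We give a short proof by reduction from exact cover by 3-sets. The state matrix is the adjacency matrix of an incidence graph, and the argument needs only one equilibrium and a count. Hardness therefore holds even for hiding the state of one node in an unweighted undirected bipartite network. We also give a short proof of their second theorem, which solves the vector-wise problem in polynomially many arithmetic operations when the state matrix is diagonalizable, its eigenvectors are available, and its eigenvalue multiplicities are bounded by a constant. An example illustrates the reduction.
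\end{abstract}

\begin{IEEEkeywords}
Observability blocking, functional privacy, functional observability, NP-hardness, exact cover
\end{IEEEkeywords}

\section{Introduction}
The nodes of a dynamic network influence one another, so measurements at some nodes can disclose the states of others. This makes observability a natural language for privacy. Observability at selected nodes can be blocked by feedback \cite{maruf}, and initial states and inputs can be concealed by perturbing a system's inputs and outputs \cite{lu}.

Another option is to restrict what may be measured. Zhang, Xia and Liu \cite{zxl} proved that finding the fewest sensors whose removal destroys observability is NP-hard. Zhang, Cheng and Xia \cite{zcx} then asked for the fewest nodes whose blocking hides a functional $z=Fx$ from every output matrix, either as a vector or entry by entry. They proved that both versions are NP-hard, even for a scalar $z$ and a diagonalizable state matrix \cite[Theo.~1]{zcx}. They also solved the vector-wise version for diagonalizable matrices with known eigenvectors and bounded multiplicities \cite[Theo.~2]{zcx}.

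Their hardness proof is the only earlier one that we know for a scalar $z$. Like the proof in \cite{zxl}, it encodes an instance of the linear degeneracy problem in an eigenspace of a matrix $P\Gamma P^{-1}$. It computes an integer null-space basis, perturbs this basis to remove its zero entries while keeping $P$ invertible, and builds a generic functional from Cauchy's root bound. It then estimates encoding lengths and applies a PBH-like rank test. Linear degeneracy is also used for sparse observability in \cite{mao}. There the instance is placed in the output matrix, which is not part of the input in the present problem.

In this paper, we encode the instance in the edges of the network. Given a family of triples, we add the ground set as one more member, take the incidence graph, and declare the state of the added node private. An exact cover gives an equilibrium that the eavesdropper cannot see. Conversely, the differential equation of any uncovered element reveals the private state. None of the algebraic steps listed above is needed, and the only result quoted is the NP-completeness of exact cover by 3-sets. The conclusion is also stronger, since the state matrix is symmetric with entries in $\{0,1\}$ and $z$ is a single coordinate. To cover both theorems of \cite{zcx}, we then give a short proof of the algorithmic one under its original assumptions.

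The counting step is classical. It is the one used to show that finding a sparsest solution of a linear system is NP-hard; see \cite[Problem MP5]{gj} and Natarajan \cite{natarajan}. In control, Ye et al.\ \cite{ye} used exact cover by 3-sets for sensor selection and sensor attacks in Kalman filtering. Hardness results for security indices \cite{hendrickx,milosevic} likewise concern sparse objects with one prescribed nonzero component. What we add is the observation that the incidence graph itself carries this count over to observability blocking, with no need to design its spectrum.

Section \ref{sec-prob} states the problems, and Section \ref{sec-func} rephrases them in terms of trajectories. Section \ref{sec-hard} proves NP-hardness. Section \ref{sec-alg} treats the exact algorithm, Section \ref{sec-ex} gives an example, and Section \ref{sec-con} concludes.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $\supp v=\{j:v_j\ne0\}$. For a matrix $M$, the rows with indices in ${\cal W}$ form the submatrix $M_{\cal W}$. The identity matrix is $I$.

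\section{Problem Formulation}\label{sec-prob}
Following \cite{zcx}, consider a network with one scalar state at each of its $n$ nodes:
\begin{equation}\label{system}
\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx.
\end{equation}
All matrices are real, $A$ is $n\times n$, and $F$ has $r\ge1$ rows, none of them zero. An eavesdropper knows the matrices, records $u$ and $y$, and wants to learn $z$.

\begin{definition}[Protection]\label{def-protect}
The functional $z$ is \emph{protected} if there are initial states $x',x''$ with $Fx'\ne Fx''$ that, under a common input, give the same output for all $t\ge0$.
\end{definition}

The difference $Ce^{At}(x'-x'')$ of the two outputs is analytic in $t$. Hence any observation window of positive length leads to the same notion.

To \emph{block} a set ${\cal S}\subseteq[n]$ is to replace the columns of $C$ indexed by ${\cal S}$ with zeros. We say that ${\cal S}$ \emph{protects} $F$ if, for every output matrix $C$, the functional $z$ is protected once ${\cal S}$ is blocked.

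\begin{problem}[Vector-wise]\label{p1}
Given $(A,F)$, find a smallest set that protects $F$.
\end{problem}

\begin{problem}[Entry-wise]\label{p2}
Given $(A,F)$, find a smallest set that protects each row of $F$.
\end{problem}

The set $[n]$ is feasible for both problems. When $r=1$, the two problems coincide.

\section{Functional Observability}\label{sec-func}
Protection is the negation of functional observability \cite{jennings}. We need only the following standard rewording of the definition, which holds for every $A$.

\begin{lemma}\label{hidden}
A set ${\cal S}$ protects $F$ if and only if $\dot x=Ax$ has a real solution with
\begin{equation}\label{eq-hidden}
Fx(0)\ne0,\qquad \supp x(t)\subseteq{\cal S}\quad\text{for all }t\ge0.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The solutions of $\dot x=Ax$ are exactly the differences of two trajectories of (\ref{system}) with a common input. A difference satisfying (\ref{eq-hidden}) is annihilated by every blocked output matrix, so ${\cal S}$ protects $F$. Conversely, take $C=I$. Two trajectories with the same blocked output agree outside ${\cal S}$, so Definition \ref{def-protect} supplies a difference satisfying (\ref{eq-hidden}).
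\end{IEEEproof}

\section{Complexity Analysis}\label{sec-hard}
In this section, we prove the main theorem by reduction from the following problem.

\begin{definition}[Exact cover by 3-sets]
Given a set $U$ of $3d$ elements and three-element subsets $T_1,\dots,T_\ell$ of $U$, decide whether $d$ of these triples partition $U$.
\end{definition}

This problem is NP-complete \cite[Problem SP2]{gj}.

\begin{theorem}\label{thm-hard}
Problems \ref{p1} and \ref{p2} are NP-hard. This holds even when $z$ is the state of a single node and $A$ is the adjacency matrix of a connected undirected bipartite graph.
\end{theorem}
\begin{IEEEproof}
Given an exact cover instance, put $T_0=U$. The nodes of the graph are $s_0,\dots,s_\ell$ and the elements of $U$, and $s_j$ is joined to each element of $T_j$. This graph is connected and bipartite. Let $A$ be its adjacency matrix and let $z=x_{s_0}$. Then $\dot x=Ax$ reads
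\begin{equation}\label{dynamics}
\dot x_{s_j}=\sum_{w\in T_j}x_w,\qquad
\dot x_w=x_{s_0}+\sum_{j\ge1:\,w\in T_j}x_{s_j},
\end{equation}
for $0\le j\le\ell$ and $w\in U$. The construction takes polynomial time and has $r=1$. It therefore suffices to show that an exact cover exists if and only if some set of at most $d+1$ nodes protects $F$.

Suppose that an exact cover exists. Assign the value $1$ to $s_0$, the value $-1$ to the $d$ nodes of the cover, and $0$ to all other nodes. Every right-hand side in (\ref{dynamics}) vanishes, so this is a constant solution. It has $z=1$ and is supported on $d+1$ nodes, which protect $F$ by Lemma \ref{hidden}.

Conversely, let ${\cal S}$ protect $F$ with $|{\cal S}|\le d+1$, and take $x$ as in Lemma \ref{hidden}. Since $x_{s_0}(0)\ne0$, we have $s_0\in{\cal S}$. For each $w\in U$, the set ${\cal S}$ contains $w$ or some $s_j$ with $j\ge1$ and $w\in T_j$. Otherwise the equation for $\dot x_w$ would read $0=x_{s_0}$. Thus the at most $d$ nodes of ${\cal S}\setminus\{s_0\}$, regarded as singletons and triples, cover all $3d$ elements. They must be $d$ disjoint triples.
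\end{IEEEproof}

The matrix $A$ above is symmetric and hence diagonalizable. Theorem \ref{thm-hard} thus contains \cite[Theo.~1]{zcx}, including the scalar and diagonalizable case established in its proof. A change of weights gives the same result for the consensus protocol.

\begin{corollary}\label{cor}
Both problems remain NP-hard when $z$ is the state of a single node and $-A$ is the Laplacian of a connected undirected graph with edge weights in $[n]$.
\end{corollary}
\begin{IEEEproof}
In the same graph, give weight $1$ to the edges at $s_0$ and weight $d$ to the others. Every $s_j$, including $s_0$, then has weighted degree $3d$. Given an exact cover, let $v$ equal $d$ at $s_0$, $-1$ at the nodes of the cover, and $0$ elsewhere. Then $(Av)_{s_j}=-3d\,v_{s_j}$ for all $j$, and $(Av)_w=d-d=0$ for $w\in U$. Hence $e^{-3dt}v$ is a solution with $z(0)=d$ that is supported on $d+1$ nodes. The converse is unchanged, because the equation for $\dot x_w$ only acquires positive weights and a multiple of $x_w$.
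\end{IEEEproof}

\section{Algorithm}\label{sec-alg}
We now prove \cite[Theo.~2]{zcx}, under the same three assumptions. This section is independent of Section \ref{sec-hard}. Running time counts exact arithmetic operations and zero tests.

\begin{assumption}\label{a1}
For each of the $q$ distinct eigenvalues $\lambda_i$ of $A$, a matrix $X_i\in{\mathbb C}^{n\times k_i}$ whose columns form a basis of the eigenspace is available.
\end{assumption}

\begin{assumption}\label{a2}
$A$ is diagonalizable, that is, $\sum_i k_i=n$.
\end{assumption}

\begin{assumption}\label{a3}
All $k_i$ are at most a constant $k_c$.
\end{assumption}

Call an eigenvector $v\in{\mathbb C}^n$ of $A$ \emph{active} if $Fv\ne0$. Part (a) below is an eigenvector form of the known PBH-like test \cite{zcx,montanari}. Part (b) is the familiar argument that a sparsest solution of a linear system is basic. We prove both.

\begin{proposition}\label{prop}
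Let Assumption \ref{a2} hold.

(a) A set protects $F$ if and only if it contains the support of an active eigenvector.

(b) Let $v$ be an active eigenvector with the fewest nonzero entries. Every $v'$ in the same eigenspace with $\supp v'\subseteq\supp v$ is a multiple of $v$.
\end{proposition}
\begin{IEEEproof}
(a) If $v$ is active with eigenvalue $\lambda$ and $\supp v\subseteq{\cal S}$, then the real or the imaginary part of $e^{\lambda t}v$ satisfies (\ref{eq-hidden}). Conversely, write a solution satisfying (\ref{eq-hidden}) as $\sum_i e^{\lambda_it}v^{(i)}$ with $Av^{(i)}=\lambda_iv^{(i)}$. Distinct exponentials are linearly independent, so each $v^{(i)}$ vanishes outside ${\cal S}$. One of them is active because $Fx(0)\ne0$.

(b) Choose a row $f$ of $F$ with $fv\ne0$, and put $h=v'-\frac{fv'}{fv}v$, so that $fh=0$. If some $h_j\ne0$, then $v-(v_j/h_j)h$ is an active eigenvector supported in $\supp v\setminus\{j\}$, where $j\in\supp v$. This contradicts the choice of $v$, so $h=0$.
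\end{IEEEproof}

Problem \ref{p1} therefore asks for a sparsest active eigenvector. Algorithm \ref{alg} finds one. It is the method of \cite{zcx} written in terms of eigenvectors, as Remark \ref{same} verifies.

\begin{algorithm}[t]
\caption{Exact solution of Problem \ref{p1}, after \cite{zcx}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $F$ and the eigenbases $X_1,\dots,X_q$
\STATE Compute $FX_1,\dots,FX_q$.
\FOR{each $i\in[q]$ and each ${\cal W}\subseteq[n]$ with $|{\cal W}|=k_i-1$}
\IF{$[X_i]_{\cal W}$ has rank $k_i-1$}
\STATE Find $c\ne0$ with $[X_i]_{\cal W}\,c=0$ (take $c=1$ if $k_i=1$).
\STATE If $FX_ic\ne0$, record $\supp(X_ic)$.
\ENDIF
\ENDFOR
\STATE Return a smallest recorded set.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-alg}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg} solves Problem \ref{p1} with $O\big(rn^2+n^{k_c}(n+r+k_c^2)\big)$ operations.
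\end{theorem}
\begin{IEEEproof}
By Proposition \ref{prop}(a), every recorded set is feasible. Since $[n]$ is feasible, there is a sparsest active eigenvector $X_ic$, and its support ${\cal S}$ is optimal. By part (b), $c$ spans the null space of $[X_i]_{[n]\setminus{\cal S}}$. This matrix thus has $k_i-1$ independent rows with the same null space. When ${\cal W}$ indexes these rows, the algorithm records ${\cal S}$.

Step 1 costs $O(rn^2)$. For each $i$ there are at most $n^{k_c-1}$ sets ${\cal W}$. Each costs $O(k_i^3)$ for Gaussian elimination and $O((n+r)k_i)$ for the two products. Summing over $i$ and using $\sum_ik_i=n$ gives the bound.
\end{IEEEproof}

\begin{remark}\label{same}
For each $i$ and each ${\cal W}$ passing Step 3, \cite[Algs.~1 and 2]{zcx} form the set ${\cal S}$ of rows of $X_i$ outside the row space of $[X_i]_{\cal W}$. These are the rows that do not annihilate $c$, so ${\cal S}=\supp(X_ic)$. The set is accepted there if $A-\lambda_iI$, $I_{[n]\setminus{\cal S}}$ and $F$ have no common nonzero null vector. The common null space of the first two is spanned by $X_ic$, so this is the test in Step 5. Rejected sets are replaced there by the feasible set $[n]$, which does not affect optimality.

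Problem \ref{p1} depends only on the row space of $F$, so one may take $r\le n$. Including the $O(n^3)$ charged in \cite{zcx} for the eigenbases, the cost is then $O(n^3+k_cn^{k_c+1})$. This lies within the bound $O(n^{k_c+2}k_c^3)$ of \cite[Theo.~2]{zcx}.
\end{remark}

\section{Illustrative Example}\label{sec-ex}
Take $d=2$, $U=\{1,\dots,6\}$ and
\[
T_1=\{1,2,3\},\quad T_2=\{4,5,6\},\quad T_3=\{3,4,5\}.
\]
The network (\ref{dynamics}) has ten nodes. Since $T_1$ and $T_2$ partition $U$, adding any constant to $x_{s_0}$ and subtracting it from $x_{s_1}$ and $x_{s_2}$ turns one trajectory into another. The other seven states do not change, so blocking $\{s_0,s_1,s_2\}$ hides $z=x_{s_0}$.

Now replace $T_2$ by $\{1,5,6\}$. The same blocked set leaves element $4$ uncovered, and with zero input the eavesdropper recovers
\[
z=\dot x_4-x_{s_3}.
\]
Any two triples now intersect, so there is no exact cover. By the proof of Theorem \ref{thm-hard}, no set of three nodes hides $z$.

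\section{Conclusion}\label{sec-con}
The NP-hardness of vector-wise and entry-wise observability blocking can be read off the node equations of an incidence graph. It holds for a single private node, with either adjacency or weighted consensus dynamics on an undirected graph. For diagonalizable systems, the vector-wise problem amounts to finding a sparsest eigenvector outside the null space of $F$. This gives a short analysis of the exact algorithm of Zhang, Cheng and Xia when the eigenvectors are available and the multiplicities are bounded.

\end{document}
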